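\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\K}{\mathbf K}
\newcommand{\G}{\mathbf G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\BK}{\mathcal B_{\mathbf K}}
\newcommand{\y}{\mathbf y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Classification of the Kernels with a Linear Representer Theorem for Group Lasso Norms}
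\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector-valued reproducing kernel Banach space with the $\ell_{p,1}$-norm is known to satisfy the linear representer theorem exactly when its kernel is admissible. Admissibility is a condition on all finite sets of sampling points, and its known examples are a few scalar kernels multiplied by a constant matrix. We determine which kernels satisfy it, for every $1\le p\le+\infty$ and without assuming symmetry or positive definiteness. On a compact metric space without isolated points, a continuous kernel with invertible kernel matrices is admissible if and only if it is, up to an invertible factor, the Green kernel of a contraction semigroup. For $p>1$ this goes together with a rigidity property: the kernel is asymptotically separable near every point. These results allow infinitely many tasks when $1<p<+\infty$. For finitely many tasks, the admissible translation invariant kernels that are continuous and vanish at infinity are classified by an explicit formula of L\'evy--Khintchine type. The formula yields non-separable kernels whose representer theorem holds for a single prescribed $p\in(1,+\infty)$ and for no other exponent.

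\noindent{\bf Keywords:} reproducing kernel Banach spaces, multi-task learning, group lasso, the representer theorem, admissible kernels, contraction semigroups
\end{abstract}

\section{Introduction}

Many learning methods estimate a function from its values $\y$ on a finite set $F$ of sampling points by solving
\begin{equation}\label{scheme}
 \inf_{f\in\cB}\ L(f|_F,\y)+\lambda\phi(\|f\|_{\cB}),
\end{equation}
where $\cB$ is a space of functions, $L$ is a loss, $\phi$ is nondecreasing and $\lambda>0$. If $\cB$ is a reproducing kernel Hilbert space, a solution can be sought among the combinations of kernel functions centered at the sampling points. This linear representer theorem holds for one task \cite{KW} and for several tasks \cite{MP}.

Penalties that promote sparsity, such as the group lasso \cite{YL}, lead instead to reproducing kernel Banach spaces (RKBSs) \cite{ZXZ}. There the linear representer theorem depends on the kernel. The earlier work closest to this paper is the following.
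\begin{enumerate}
\item Song, Zhang and Hickernell \cite{SZH} constructed scalar-valued RKBSs with the $\ell^1$-norm. They proved that the theorem holds exactly when all Lebesgue constants of the kernel are at most $1$, and verified this for the exponential and Brownian bridge kernels.
\item Lin, Song and Zhang \cite{LSZ} extended the criterion to multi-task learning with the $\ell^1$-norm.
\item Chen, Zhang and Zhang \cite{CZZ} treated the $\ell_{p,1}$-norms, $1\le p\le+\infty$, with finitely many tasks unless $p=2$. Their main theorem characterizes the linear representer theorem by four assumptions (A1)--(A4), recalled in Section 2. They also found further scalar examples.
\item Wang, Song and Zhang \cite{WSZ} characterized the theorem by a coefficient condition for $\ell^p$ coefficient (quasi-)norms. Representer theorems of another kind, in which the centers need not be sampling points, are available for general dictionaries; see \cite{SPLN}.
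\end{enumerate}

The decisive assumption (A4) consists of one inequality for every finite subset of the input space and every further point. It gives little indication of which kernels qualify. Moreover, the multi-task examples in \cite{CZZ,LSZ} are separable, that is, products of a scalar kernel and a constant matrix. For them (A4) is the scalar condition of \cite{SZH}, and $p$ plays no role.

The aim of this paper is to sharpen the main theorem of \cite{CZZ} into a description of the kernels themselves. Section 3 contains an elementary first step: two of the four assumptions can be dropped, and infinitely many tasks can be allowed for all $1<p<+\infty$. The main results are in Sections 4 and 5. Theorem \ref{thm:local} attaches to a continuous admissible kernel a continuous field of invertible operators $A(x)$, computed from pairs of points. For $p>1$ it shows that the kernel is asymptotically separable at small scales. Theorem \ref{thm:green} shows that, after removal of the factor $A(x)$, the kernels with a linear representer theorem are exactly the Green kernels of contraction semigroups. Theorem \ref{thm:ti} classifies the continuous translation invariant matrix-valued kernels on $\bR^d$ that vanish at infinity. For these it replaces all of (A1)--(A4) by a formula and an inequality in which no sampling points occur. Examples are given in Section 6.

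Several ideas come from potential theory. The passage from a maximum principle to a semigroup is due to Hunt \cite{Hunt}, and Hirsch \cite{Hirsch} developed it for operators that need not be positive. Dissipative convolution operators and their integral representations were studied by Faraut \cite{Faraut} and Roth \cite{Roth}; see also \cite{BF}. For one task our results are close to this classical theory. Kresin and Maz'ya \cite{KM} showed that a maximum modulus principle forces a second order differential system to have a scalar principal part, up to a matrix factor. Theorem \ref{thm:local} is an analogue of that fact in which no differential equation is given. The difficulty with several tasks is that (A4) is unchanged when the kernel is multiplied from the left by an arbitrary invertible $A(x)$, while dissipativity is not. The correct factor has to be constructed from the representer theorem before a semigroup can be found.

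\section{Preliminaries and Notations}

Let $1\le p\le+\infty$ and $1/p+1/q=1$. The number of tasks is $n\in\bN\cup\{\infty\}$, where $n=\infty$ is allowed only if $1<p<+\infty$. We write $\cB_p$ for the complex $\ell^p$ space of dimension $n$ and $e_k$ for its unit vectors. It is reflexive, with dual $\cB_q$ under the bilinear form $\ip cz=\sum_kc_kz_k$. An operator $S\in\cL(\cB_p)$ has norm $\|S\|$ and transpose $S^T\in\cL(\cB_q)$. We put
$$
 \Pi:=\{(c,z)\in\cB_p\times\cB_q:\ \|c\|_p=\|z\|_q=\ip cz=1\}.
$$
The space $\ell_{p,1}(X)$ consists of the families $C=(c_t)_{t\in X}$ in $\cB_p$ with $\|C\|_{p,1}:=\sum_t\|c_t\|_p<+\infty$. For $g:X\to\cB_q$ we write $\|g\|_\infty:=\sup_t\|g(t)\|_q$.

\subsection{Assumptions on the kernel}

A kernel is a map $\K:X\times X\to\cL(\cB_p)$, whose first argument is the center. In \cite{CZZ} the outputs lie in $\cB_q$. In the cases considered there, $\cB_q$ is $\cB_p$ with an equivalent norm, so those kernels are included here. Taking the outputs in $\cB_p$ avoids the obstruction from Pitt's theorem noted in \cite{CZZ}.

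For a finite set $F=\{x_1,\dots,x_m\}\subseteq X$, let $\K[F]$ be the operator matrix with entry $\K(x_j,x_i)$ in row $i$ and column $j$. Let $\K_F(t)$ be the column with entries $\K(t,x_i)$. We write $f_C:=\sum_t\K(t,\cdot)c_t$. The assumptions of \cite{CZZ} are as follows.
\begin{enumerate}
\item[(A1)] $\K[F]$ is invertible for every finite $F$.
\item[(A2)] $\K$ is bounded on $X\times X$.
\item[(A3)] If $C\in\ell_{p,1}(X)$ and $f_C=0$, then $C=0$.
\item[(A4)] The operators $(\Lambda^F_y(t))_{y\in F}:=\K[F]^{-1}\K_F(t)$ satisfy
$$
 \sum_{y\in F}\|\Lambda_y^F(t)c\|_p\le\|c\|_p\quad\text{for all finite }F\subseteq X,\ t\in X,\ c\in\cB_p.
$$
\end{enumerate}

Assume (A1). For finitely supported $C$, the family
$$
 P_FC:=\Bigl(\sum_t\Lambda_y^F(t)c_t\Bigr)_{y\in F}
$$
is the only one supported on $F$ whose function agrees with $f_C$ on $F$. Assumption (A4) says that $\|P_FC\|_{p,1}\le\|C\|_{p,1}$.

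We shall also use the dual form of (A4). Let $\cG^F$ be the space of functions $g=\sum_{x\in F}\K(\cdot,x)^Ta_x$ with $a_x\in\cB_q$. For such $g$,
\begin{equation}\label{pairing}
 \sum_t\ip{c_t}{g(t)}=\sum_{x\in F}\ip{f_C(x)}{a_x}.
\end{equation}
By (A1), arbitrary data on $F$ have exactly one interpolant $g\in\cG^F$, and (\ref{pairing}) gives $g(t)=\sum_{y\in F}\Lambda_y^F(t)^Tg(y)$. An operator and its transpose have the same norm. Hence, under (A1), assumption (A4) is equivalent to the maximum principle
\begin{equation}\label{MP}
 \|g\|_\infty=\max_{y\in F}\|g(y)\|_q\quad\text{for all finite $F$ and all }g\in\cG^F.
\end{equation}

For $x\notin F$, the Schur complement
$$
 S_F(x):=\K(x,x)-\sum_{y\in F}\K(y,x)\Lambda_y^F(x)
$$
is invertible by (A1). The family on $F\cup\{x\}$ whose function equals $w$ at $x$ and vanishes on $F$ is
\begin{equation}\label{cardinal}
 c_x=S_F(x)^{-1}w,\qquad c_y=-\Lambda_y^F(x)c_x\quad(y\in F).
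\end{equation}
When $F=\{y\}$ we write
$$
 S(x,y):=S_{\{y\}}(x)=\K(x,x)-\K(y,x)\K(y,y)^{-1}\K(x,y).
$$
If $\K$ is the covariance of a Gaussian process, this is the conditional covariance at $x$ given the value at $y$.

\subsection{Nearly scalar operators}

For $p>1$, let $\cD$ be the set of positive multiples of the identity $I$, and put $S^\circ:=S/\|S\|$ for $S\ne0$. For $p=1$, let $\cD$ be the set of diagonal matrices with positive diagonal. In this case, if $S$ has no zero column, $S^\circ$ is obtained by dividing each column by its $\ell^1$-norm. In both cases $S^\circ=SD$ for some $D\in\cD$, and
\begin{equation}\label{Dnorm}
 \ip{Dc}z=\|Dc\|_p\quad\text{for all }D\in\cD,\ (c,z)\in\Pi.
\end{equation}
We shall use that if $\|v\|=1$ and $\|u-v\|\le\varepsilon<1$ in a normed space, then $\|u/\|u\|-v\|\le2\varepsilon$.

\begin{Lem}\label{lem:scalar}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $Z^\circ$ is defined and
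\begin{equation}\label{near}
 \re\ip{Zc}z\ge(1-\delta)\|Zc\|_p\quad\text{for all }(c,z)\in\Pi,
\end{equation}
then $\|Z^\circ-I\|\le\varepsilon$.
\end{Lem}
\begin{proof}
Let $p=1$. Taking $c=z=e_k$ shows that the unit vector $w=Z^\circ e_k$ has $\re w_k\ge1-\delta$. Hence $\|w-e_k\|_1\le\delta+\sqrt{2\delta}$ for every $k$, which proves the claim. In the other cases we may assume $\|Z\|=1$.

Let $1<p<+\infty$ and $\eta>0$. If $c$ is a unit vector and $Zc\neq0$, then (\ref{near}) gives $\|c+Zc/\|Zc\|_p\|_p\ge2-\delta$. By uniform convexity, for small $\delta$,
$$
 \bigl\|Zc-\|Zc\|_p\,c\bigr\|_p\le\eta\quad\text{for all unit vectors }c.
$$
Fix $(c,z)\in\Pi$, and let $e$ be a unit vector with $\ip ez=0$. Put $\alpha=\|Zc\|_p$, $\beta=\|Ze\|_p$ and $\gamma=\|Z(c+e)\|_p/\|c+e\|_p$. Then $\|(\alpha-\gamma)c+(\beta-\gamma)e\|_p\le4\eta$. Pairing with $z$ gives $|\alpha-\gamma|\le4\eta$, and therefore $|\beta-\gamma|\le8\eta$. Thus $\|Ze-\alpha e\|_p\le13\eta$. Every unit vector is $sc+w$ with $|s|\le1$, $\ip wz=0$ and $\|w\|_p\le2$. It follows that $\|Z-\alpha I\|\le27\eta$, and so $\|Z-I\|\le54\eta$.

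Let $p=+\infty$. If the claim failed, compactness would give $Z\ne I$ with $\|Z\|=1$ and $\re\ip{Zc}z=\|Zc\|_p$ on $\Pi$. Let all coordinates of $c$ have modulus $1$. Taking $z=\overline{c_k}e_k$ for each $k$ shows that $Zc=\|Zc\|_p\,c$. These vectors $c$ form a connected spanning set, and $Z$ has finitely many eigenvalues. Hence $Z=I$, a contradiction.
\end{proof}

\section{The Representer Theorem}

Suppose that $\sup_t\|\K(t,x)\|<+\infty$ for each $x$ and that (A3) holds. We then say that $\K$ \emph{induces an RKBS}. Indeed,
$$
 \BK:=\{f_C:C\in\ell_{p,1}(X)\},\qquad\|f_C\|_{\BK}:=\|C\|_{p,1},
$$
is then a Banach space with continuous point evaluations. So is the closure $\BK^\#$ of $\bigcup_F\cG^F$ in the supremum norm. The bilinear form $(f_C,g)_\K:=\sum_t\ip{c_t}{g(t)}$ satisfies
$$
 |(f,g)_\K|\le\|f\|_{\BK}\|g\|_\infty,\quad
 (f,\K(\cdot,x)^Ta)_\K=\ip{f(x)}a,\quad
 (\K(x,\cdot)c,g)_\K=\ip c{g(x)}.
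$$
This is the construction of \cite{CZZ,SZH}, with transposes inserted so that no symmetry is needed.

\begin{Def}[\cite{CZZ}]
The scheme (\ref{scheme}) with $\cB=\BK$ is \textbf{acceptable} if $L$ is nonnegative and weakly sequentially continuous with $L(\y,\y)=0$, and $\phi:\bR_+\to\bR_+$ is continuous, nondecreasing and unbounded. The space $\BK$ satisfies the \textbf{linear representer theorem} if every acceptable scheme has a minimizer in $\cS^F:=\{f_C:\supp C\subseteq F\}$.
\end{Def}

The following equivalence is proved in \cite{CZZ} under the additional assumptions (A2) and (A3), and with $n<\infty$ if $p\ne2$.

\begin{Thm}\label{thm:rep}
Let $\K$ satisfy (A1). Then $\K$ induces an RKBS satisfying the linear representer theorem if and only if (A4) holds.
\end{Thm}
\begin{proof}
Assume (A4). Its case $F=\{x\}$ gives
\begin{equation}\label{diagbound}
 \|\K(t,x)\|\le\|\K(x,x)\|,\qquad t,x\in X.
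\end{equation}
Thus $f_C$, $P_FC$ and (\ref{pairing}) extend to all $C\in\ell_{p,1}(X)$. Suppose that $f_C=0$. Given $F$, choose $g\in\cG^F$ with $\|g(t)\|_q\le1$ and $\ip{c_t}{g(t)}=\|c_t\|_p$ for $t\in F$. By (\ref{pairing}) and (\ref{MP}),
$$
 \sum_{t\in F}\|c_t\|_p\le\sum_{t\notin F}\|c_t\|_p.
$$
Letting $F$ exhaust the support of $C$ gives $C=0$. Hence (A3) holds.

Replacing $C$ by $P_FC$ preserves the values on $F$ and does not increase the norm. An acceptable scheme therefore has a minimizing sequence in $\cS^F$. Its coefficients are bounded, so they converge weakly along a subsequence. The limit is a minimizer, because the loss converges and the norm is weakly lower semicontinuous.

Conversely, fix $F,t,c$, and put $\y=\K_F(t)c$ and $C_0=\K[F]^{-1}\y$. Let $\ell$ be a linear functional of norm $1$ on $\ell_{p,1}(F)$ with $\ell(C_0)=\|C_0\|_{p,1}$. Take $\lambda=1$, $\phi(s)=s$ and $L(\mathbf u,\mathbf v)=|\ell(\K[F]^{-1}(\mathbf u-\mathbf v))|$. At $f_C\in\cS^F$ the objective is
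$$
 |\ell(C-C_0)|+\|C\|_{p,1}\ge\|C_0\|_{p,1}.
$$
At $\K(t,\cdot)c$ it equals $\|c\|_p$. Since there is a minimizer in $\cS^F$, we get $\|C_0\|_{p,1}\le\|c\|_p$, which is (A4).
\end{proof}

From now on, a kernel is called \textbf{admissible} if it satisfies (A1) and (A4). For bounded kernels this agrees with the notion in \cite{CZZ}.

\section{Structure of Admissible Kernels}

In this section $X$ is a metric space without isolated points. Continuity of a kernel means joint continuity in the operator norm.

\subsection{Local separability}

We first compare the Schur complements of two nested sets.

\begin{Lem}\label{lem:nested}
Let $\K$ be admissible, let $F\subseteq F'$ be finite and let $x\notin F'$. Then $Z=S_F(x)^{-1}S_{F'}(x)^\circ$ satisfies
\begin{equation}\label{dominance}
 \sum_{y\in F}\|\Lambda_y^F(x)Zc\|_p\le\re\ip{Zc}z\quad\text{for all }(c,z)\in\Pi.
\end{equation}
\end{Lem}
\begin{proof}
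Write $S_{F'}(x)^\circ=S_{F'}(x)D$ with $D\in\cD$, and put $c'=Dc$. Let $C$ have the entry $c'$ at $x$ and the entries $-\Lambda_y^{F'}(x)c'$ at $y\in F'$. Then $f_C$ equals $S_{F'}(x)^\circ c$ at $x$ and vanishes on $F'$. By (\ref{cardinal}), $P_{F\cup\{x\}}C$ has the entry $Zc$ at $x$ and the entries $-\Lambda_y^F(x)Zc$ at $y\in F$.

The contraction $P_{F\cup\{x\}}$ fixes the part of $C$ at $x$. The remaining part of $C$ has norm at most $\|c'\|_p$ by (A4). Therefore
$$
 \|Zc-c'\|_p+\sum_{y\in F}\|\Lambda_y^F(x)Zc\|_p\le\|c'\|_p.
$$
By (\ref{Dnorm}), $\|c'\|_p-\|Zc-c'\|_p\le\ip{c'}z+\re\ip{Zc-c'}z=\re\ip{Zc}z$.
\end{proof}

\begin{Thm}\label{thm:local}
Let $\K$ be continuous and admissible. Then the limit
\begin{equation}\label{gauge}
 A(x):=\lim_{y\to x}S(x,y)^\circ
\end{equation}
exists in norm, is invertible, and depends continuously on $x$. For every finite $F$ not containing $x$, the operator $Z=S_F(x)^{-1}A(x)$ satisfies (\ref{dominance}). In particular, if $p>1$, then
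$$
 S(x,y)=\|S(x,y)\|\,\bigl(A(x)+o(1)\bigr)\quad\text{as }y\to x.
$$
\end{Thm}
\begin{proof}
For $x\ne y$ put $S=S(x,y)$, $\Lambda=\K(y,y)^{-1}\K(x,y)$ and $\Lambda'=\K(x,x)^{-1}\K(y,x)$. Then $S=\K(x,x)(I-\Lambda'\Lambda)$, and $\|\Lambda'\|\le1$ by (A4). Fix $x_0\in X$ and $0<\varepsilon<1$, and take $\delta$ from Lemma \ref{lem:scalar}. By continuity, $x_0$ has a neighborhood $U$ such that
$$
 \|\Lambda-I\|\le\delta,\qquad\|\K(x,x)^{-1}\|\,\|S\|\le\varepsilon
$$
for all distinct $x,y\in U$. We claim that for such $x,y$,
\begin{equation}\label{cauchy}
 \|S_{F'}(x)^\circ-S(x,y)^\circ\|\le4\varepsilon\quad\text{whenever }y\in F',\ x\notin F'.
\end{equation}

Let $W=S_{F'}(x)^\circ$ and $Z=S^{-1}W$. By Lemma \ref{lem:nested},
\begin{equation}\label{twopoint}
 (1-\delta)\|Zc\|_p\le\|\Lambda Zc\|_p\le\re\ip{Zc}z,\qquad(c,z)\in\Pi.
\end{equation}
Hence $\|Z^\circ-I\|\le\varepsilon$. If $p>1$, then $W=(S^\circ Z^\circ)^\circ$ and $\|S^\circ Z^\circ-S^\circ\|\le\varepsilon$, which gives (\ref{cauchy}).

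If $p=1$, use (\ref{twopoint}) with $c=e_k$, $z_k=1$, and $z_j$ of modulus $1$ such that $z_jZ_{jk}=-|Z_{jk}|$ for $j\ne k$. This gives
$$
 \sum_{j\ne k}|Z_{jk}|\le\|Ze_k\|_1-\|\Lambda Ze_k\|_1\le\|(I-\Lambda'\Lambda)Ze_k\|_1=\|\K(x,x)^{-1}We_k\|_1\le\|\K(x,x)^{-1}\|.
$$
Since $W=SZ$, we obtain $\|We_k-Z_{kk}Se_k\|_1\le\varepsilon$. Thus $\|We_k-\omega S^\circ e_k\|_1\le2\varepsilon$, where $\omega=Z_{kk}/|Z_{kk}|$. Also $|\omega-1|\le2\varepsilon$, because $|(Z^\circ)_{kk}-1|\le\varepsilon$. This proves (\ref{cauchy}).

By (\ref{cauchy}), the operators $S_{F'}(x_0)^\circ$ form a Cauchy net when the finite subsets $F'$ of $X\setminus\{x_0\}$ are ordered by inclusion. Call the limit $A(x_0)$. This defines $A$ on all of $X$, and $A(x)^\circ=A(x)$. Passing to the limit in Lemma \ref{lem:nested} gives the assertion about (\ref{dominance}).

Passing to the limit in (\ref{cauchy}) gives $\|A(x)-S(x,y)^\circ\|\le4\varepsilon$ for distinct $x,y\in U$. This proves (\ref{gauge}). With a fixed $y\in U\setminus\{x_0\}$ it also gives $\limsup_{x\to x_0}\|A(x)-A(x_0)\|\le8\varepsilon$, so $A$ is continuous. Finally, $Z=S(x_0,y)^{-1}A(x_0)$ satisfies (\ref{twopoint}), and $Z^\circ$ is defined. Hence $\|Z^\circ-I\|\le\varepsilon<1$, and $A(x_0)$ is invertible.
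\end{proof}

For $p>1$ the theorem says that all tasks, and all their linear combinations, fluctuate at the same rate near each point. Proposition \ref{prop:tasks} shows that this can fail for $p=1$.

\subsection{Green kernels}

We need (A3) for measures. Let $X$ be compact or $X=\bR^d$. The dual of $C_0(X;\cB_q)$ is the space of $\cB_p$-valued Borel measures $\sigma$ of finite variation. Since $\cB_p$ is reflexive, each such $\sigma$ has a density of norm $1$ with respect to its variation $|\sigma|$; see \cite{DU}.

\begin{Lem}\label{lem:dense}
Let $\K$ be continuous and admissible, with $\K(\cdot,x)$ vanishing at infinity for each $x$ if $X=\bR^d$. If $\int\K(t,x)\,d\sigma(t)=0$ for all $x$, then $\sigma=0$. Equivalently, $\bigcup_F\cG^F$ is dense in $C_0(X;\cB_q)$.
\end{Lem}
\begin{proof}
Let $F_k$ be increasing finite sets with dense union. Let $h\in C_0(X;\cB_q)$, and let $g_k\in\cG^{F_k}$ interpolate $h$ on $F_k$. Then $\|g_k\|_\infty\le\|h\|_\infty$ and $\ip\sigma{g_k}=0$. By dominated convergence, it suffices to show that $g_k(t)\to h(t)$ weakly for every $t$.

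Fix $t$ and $(c,z)\in\Pi$. The measures $\sigma_k=\sum_{y\in F_k}\Lambda_y^{F_k}(t)c\,\delta_y$ have norm at most $1$, and $\ip c{g_k(t)}=\ip{\sigma_k}h$. Let $\sigma_*$ be a weak$^*$ cluster point of $(\sigma_k)$. Then
$$
 \int\K(s,x)\,d\sigma_*(s)=\K(t,x)c
$$
for $x\in\bigcup_kF_k$. By (\ref{diagbound}) and dominated convergence, this holds for all $x$.

For $s\ne t$ take $g\in\cG^{\{t,s\}}$ with $g(t)=z$ and $g(s)=0$. Then $\|g\|_\infty=1$ and $1=\ip{\sigma_*}g\le\int\|g\|_q\,d|\sigma_*|$. Since $|\sigma_*|(X)\le1$, the measure $|\sigma_*|$ vanishes near $s$. So $\sigma_*$ is concentrated at $t$, and the invertibility of $\K(t,t)$ gives $\sigma_*=c\,\delta_t$. Hence $\ip c{g_k(t)}\to\ip c{h(t)}$.
\end{proof}

\begin{Def}
Let $X$ be compact and let $\mu$ be a Borel probability measure with support $X$. A continuous kernel $\G$ is a \textbf{$p$-Green kernel} with respect to $\mu$ if the operator
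$$
 (Vu)(t):=\int_X\G(t,x)^Tu(x)\,d\mu(x),\qquad u\in C(X;\cB_q),
$$
equals $(-\cA)^{-1}$, where $\cA$ generates a strongly continuous contraction semigroup on $C(X;\cB_q)$.
\end{Def}

We recall the Lumer--Phillips theorem \cite[Section 1.4]{Pazy}. A densely defined operator $\cA$ generates such a semigroup if and only if $\|(\lambda-\cA)g\|\ge\lambda\|g\|$ for all $\lambda>0$ and all $g$ in its domain, and $\lambda-\cA$ is onto for some $\lambda>0$. In that case $\re\ell(\cA g)\le0$ for every functional $\ell$ of norm $1$ with $\ell(g)=\|g\|$.

We can now state the conclusion of this section.

\begin{Thm}\label{thm:green}
Let $X$ be a compact metric space without isolated points, and let $\mu$ be any Borel probability measure with support $X$. For a continuous kernel $\K$ satisfying (A1), the following are equivalent.
\begin{enumerate}
\item[(a)] $\K$ induces an RKBS with the $\ell_{p,1}$-norm that satisfies the linear representer theorem.
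\item[(b)] $\K$ satisfies (A4).
\item[(c)] $\K(t,x)=A(x)\G(t,x)$, where $A$ is continuous with invertible values and $\G$ is a $p$-Green kernel with respect to $\mu$.
\end{enumerate}
In (c) one may take the field $A$ given by (\ref{gauge}).
\end{Thm}
\begin{proof}
Statements (a) and (b) are equivalent by Theorem \ref{thm:rep}.

Assume (b), and put $\G(t,x)=A(x)^{-1}\K(t,x)$ with $A$ from Theorem \ref{thm:local}. The kernels $\G$ and $\K$ have the same spaces $\cG^F$. Let $g=\sum_{y\in F_0}\G(\cdot,y)^Ta_y$ be nonzero. By (\ref{MP}), there are $x\in F_0$ and a unit vector $c$ with $\ip c{g(x)}=\|g\|_\infty$. We claim that
\begin{equation}\label{sign}
 \re\ip c{a_x}\ge0.
\end{equation}
Take a nonempty finite set $F\supseteq F_0\setminus\{x\}$ with $x\notin F$, and let $Z=S_F(x)^{-1}A(x)$. By (\ref{pairing}), applied to the family (\ref{cardinal}) with $w=A(x)c$,
$$
 \ip c{a_x}=\ip{Zc}{g(x)}-\sum_{y\in F}\ip{\Lambda_y^F(x)Zc}{g(y)}.
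$$
So (\ref{sign}) follows from (\ref{dominance}) with $z=g(x)/\|g\|_\infty$.

Let $u\in C(X;\cB_q)$. The function $Vu$ is a uniform limit of Riemann sums $g=\sum_y\mu_y\G(\cdot,y)^Tu(y)$ with weights $\mu_y>0$. For each nonzero sum, (\ref{sign}) gives
$$
 \lambda\|g\|_\infty\le\re\ip c{\lambda g(x)+u(x)}\le\|\lambda g+u\|_\infty.
$$
Therefore
\begin{equation}\label{codiss}
 \lambda\|Vu\|_\infty\le\|\lambda Vu+u\|_\infty,\qquad\lambda>0.
\end{equation}
Each $\G(\cdot,x)^Ta$ is a uniform limit of functions $V(\rho a)$, where $\rho\ge0$ is continuous, has integral $1$, and has support shrinking to $x$. By Lemma \ref{lem:dense}, $V$ has dense range.

Suppose that $Vu=0$. Apply (\ref{codiss}) to $w-\lambda u$, divide by $\lambda$ and let $\lambda\to\infty$. This gives $\|Vw\|_\infty\le\|Vw-u\|_\infty$ for all $w$. Letting $Vw\to u$ shows that $u=0$. Thus $\cA=-V^{-1}$ is a densely defined operator, and $(\lambda-\cA)V=I+\lambda V$ is onto for small $\lambda>0$. By (\ref{codiss}) and the Lumer--Phillips theorem, (c) holds.

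Assume (c). Let $u\ne0$ and $g_\lambda=(\lambda-\cA)^{-1}u$ for $\lambda>0$. Choose $t$ and a unit vector $c$ with $\ip c{g_\lambda(t)}=\|g_\lambda\|_\infty$. Then $\re\ip c{\cA g_\lambda(t)}\le0$, so
$$
 \re\ip c{u(t)}\ge\lambda\|g_\lambda\|_\infty>0.
$$
Hence $t\in\supp u$. As $\lambda\to0$, $g_\lambda=V(I+\lambda V)^{-1}u$ tends uniformly to $Vu$. Therefore $\|Vu\|_\infty$ is attained on $\supp u$. Every $g\in\cG^F$ is a uniform limit of functions $Vu$ with $\supp u$ shrinking to $F$. This proves (\ref{MP}), and hence (b).
\end{proof}

\section{Translation Invariant Admissible Kernels}

In the rest of the paper $n<\infty$ and
$$
 \K(t,x)=\Phi(x-t),\qquad\Phi\in C_0(\bR^d;\bC^{n\times n}).
$$
The operator of which $\K$ is a Green kernel can then be written down.

\subsection{Accretive distributions}

Put $\tau(y)=y$ for $|y|\le1$ and $\tau(y)=0$ otherwise. Let $H_0,H_1,H_2$ be $n\times n$ matrices. Let $M$ be a matrix-valued Radon measure on $\bR\setminus\{0\}$ with $\int\min\{1,y^2\}\,d|M|<+\infty$. They define the matrix-valued distribution
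\begin{equation}\label{T}
 T(\varphi)=H_0\varphi(0)+H_1\varphi'(0)-H_2\varphi''(0)-\int\bigl(\varphi(y)-\varphi(0)-\tau(y)\varphi'(0)\bigr)M(dy).
\end{equation}
The formula makes sense on the space $C_b^2$ of $C^2$ functions that are bounded together with two derivatives. The Fourier transform of $T$, called its \emph{symbol}, is
\begin{equation}\label{symbol}
 \Psi(\xi)=H_0-i\xi H_1+\xi^2H_2+\int\bigl(1-e^{-i\xi y}-i\xi\tau(y)\bigr)M(dy).
\end{equation}
For $g\in C_b^2(\bR;\cB_q)$ we write $\ip{Tc}g:=\sum_k\ip{T(g_k)c}{e_k}$, and we define $\cT g:\bR\to\cB_q$ by
$$
 \ip c{\cT g(t)}:=\ip{Tc}{g(t+\cdot)},\qquad c\in\cB_p.
$$
The operator $\cT$ is bounded from $C_b^2$ to $C_b$ and maps $C_c^\infty$ into $C_0$.

A unit vector $z\in\cB_q$ is called \emph{regular} if none of its coordinates vanishes (for $q<+\infty$), or if exactly one coordinate has modulus $1$ (for $q=+\infty$). The norm is smooth near such a point, and there is exactly one $c=c(z)$ with $(c,z)\in\Pi$. For $q<+\infty$ it is given by $c_k=|z_k|^{q-2}\overline{z_k}$. For $q=+\infty$ it is $\overline{z_k}e_k$, where $|z_k|=1$. The function $s\mapsto\|z+sv\|_q$ of the real variable $s$ has derivative $\re\ip cv$ at $0$. We denote its second derivative at $0$ by $N_z(v)$. For example, $N_z(v)=\|v\|_2^2$ if $q=2$ and $\re\ip cv=0$.

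\begin{Def}\label{def:accretive}
The distribution (\ref{T}) and its symbol are \textbf{$p$-accretive} if the following hold.
\begin{enumerate}
\item[(L1)] $H_2$ is a nonnegative multiple of $I$ if $p>1$, and a nonnegative diagonal matrix if $p=1$.
\item[(L2)] For every regular $z$, with $c=c(z)$, and every $v\in\cB_q$ with $\re\ip cv=0$,
$$
 \int\Bigl(\|M(dy)c\|_p-\re\ip{M(dy)c}{z+\tau(y)v}\Bigr)\le\re\ip{H_0c}z+\re\ip{H_1c}v+\|H_2c\|_pN_z(v).
$$
\end{enumerate}
\end{Def}

The integral in (L2) is computed with the density of $M$ with respect to $|M|$. Since $\|z+\tau(y)v\|_q\le1+O(\min\{1,y^2\})$, the negative part of the integrand is integrable, so the integral is defined in $(-\infty,+\infty]$. Note also that (L1) gives $H_2c=\|H_2c\|_p\,c$ for $c=c(z)$.

\begin{Lem}\label{lem:accretive}
Let $T$ have the form (\ref{T}).
\begin{enumerate}
\item[(i)] Suppose that for $g\in C_c^\infty(\bR;\cB_q)$,
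\begin{equation}\label{PMP}
 \re\ip{Tc}g\ge0\quad\text{whenever }\|g\|_\infty\le1\text{ and }(c,g(0))\in\Pi.
\end{equation}
Then $T$ is $p$-accretive.
\item[(ii)] Let $T$ be $p$-accretive, and let $g\in C_b^2(\bR;\cB_q)$ be nonzero and vanish at infinity. Then there are $t\in\bR$ and a unit vector $c$ with $\ip c{g(t)}=\|g\|_\infty$ and $\re\ip c{\cT g(t)}\ge0$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Multiplying by cutoff functions extends (\ref{PMP}) to all smooth $g\in C_b^2$. Let $\theta\ge0$ be smooth and supported in $[-1,1]$, with $\theta(y)=y^2/2$ near $0$. Let $(c,z)\in\Pi$, $\|z'\|_q\le1$ and $R>0$. For small $r>0$, (\ref{PMP}) applies to
$$
 g(y)=z+Rr^2\theta(y/r)(z'-z).
$$
The integral term tends to $0$ with $r$, so $\re\ip{H_0c}z\ge R\re\ip{H_2c}{z'-z}$. Since $R$ and $z'$ are arbitrary, $\re\ip{H_2c}z=\|H_2c\|_p$ on $\Pi$. This gives (L1), by Lemma \ref{lem:scalar} if $p>1$, and by taking $c=z=e_k$ if $p=1$.

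Now let $z,c,v$ be as in (L2), and denote its right-hand side by $E$. The curve $\gamma(y)=(z+yv)/\|z+yv\|_q$ is smooth near $0$, with
$$
 \gamma(0)=z,\qquad\gamma'(0)=v,\qquad\gamma''(0)=-N_z(v)z.
$$
For small $r$, let $0\le\theta_r\le1$ be smooth, supported in $[-r,r]$ and equal to $1$ near $0$. Apply (\ref{PMP}) to $g=\theta_r\gamma+(1-\theta_r)w$, where $w\in C_c^\infty$ and $\|w\|_\infty\le1$. Taking the supremum over $w$ gives
$$
 E\ge\int\theta_r\re\ip{M(dy)c}{\gamma-z-\tau v}+\int(1-\theta_r)\Bigl(\|M(dy)c\|_p-\re\ip{M(dy)c}{z+\tau v}\Bigr).
$$
The first integral is $O(\int_{|y|\le r}y^2\,d|M|)$, which tends to $0$. Fatou's lemma, applied to the second, yields (L2).

(ii) First let $g$ be any function in $C_b^2$ with $\|g\|_\infty=1$ that takes a regular value $z=g(t)$. Put $c=c(z)$ and $v=g'(t)$. Since $\|g(\cdot)\|_q$ is maximal at $t$,
$$
 \re\ip cv=0,\qquad\re\ip c{g''(t)}+N_z(v)\le0.
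$$
Hence $-\re\ip{H_2c}{g''(t)}\ge\|H_2c\|_pN_z(v)$. Also $\re\ip{M(dy)c}{g(t+y)}\le\|M(dy)c\|_p$. So (L2) gives $\re\ip c{\cT g(t)}\ge0$.

Now let $g$ be as in the statement. If $q<+\infty$, each coordinate of $g$ is a $C^1$ curve in $\bC$, whose range has area zero. We can therefore choose constant vectors $b_k\to0$ such that no coordinate of $g^{(k)}=g+b_k$ ever vanishes. If $q=+\infty$, let $g^{(k)}$ be obtained by multiplying one coordinate of $g$ with the largest supremum by $1+1/k$. In both cases $g^{(k)}\to g$ in $C_b^2$. For large $k$, the norm of $g^{(k)}$ is attained at a point $t_k$ in a fixed bounded set, and $g^{(k)}(t_k)/\|g^{(k)}\|_\infty$ is regular. Apply the first case and pass to a subsequence along which the points $t_k$ and the corresponding unit vectors converge.
\end{proof}

\subsection{The classification}

For $T$ as in (\ref{T}) and a scalar function $\varphi\in C_c^\infty$, the function $T*\varphi$ is integrable. We write $\Phi*T=A\delta_0$ if $\Phi*(T*\varphi)=A\varphi$ for all such $\varphi$.

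\begin{Thm}\label{thm:ti}
Let $1\le p\le+\infty$ and $\Phi\in C_0(\bR^d;\bC^{n\times n})$. The kernel $\K(t,x)=\Phi(x-t)$ is admissible if and only if $d=1$ and
\begin{equation}\label{fundamental}
 \Phi*T=A\delta_0
\end{equation}
for some invertible matrix $A$ and some $p$-accretive distribution $T$. In that case one may take $A=A(0)$ from (\ref{gauge}).
\end{Thm}
\begin{proof}
\textbf{Necessity.} Let $\K$ be admissible and $A=A(0)$. Below, $C$ denotes constants independent of $k$ and $r$.

\emph{Step 1: construction of $T$.} Let $F_k=(k^{-1}\bZ^d\cap[-k,k]^d)\setminus\{0\}$, and define the matrix-valued measure
$$
 \nu_k=\Bigl(I\delta_0-\sum_{y\in F_k}\Lambda_y^{F_k}(0)\delta_y\Bigr)S_{F_k}(0)^{-1}A.
$$
By (\ref{cardinal}), $\Phi*\nu_k$ equals $A$ at $0$ and vanishes on $F_k$. By Theorem \ref{thm:local},
\begin{equation}\label{nudom}
 \sum_{y\ne0}\|\nu_k(\{y\})c\|_p\le\re\ip{\nu_k(\{0\})c}z,\qquad(c,z)\in\Pi.
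\end{equation}
In particular $\nu_k$ has the property (\ref{PMP}) on $\bR^d$.

Fix a smooth $\chi$ supported in the unit ball, with $\chi(y)=1-|y|^2$ near $0$ and $0\le\chi(y)<1$ for $y\ne0$. From (\ref{nudom}),
\begin{equation}\label{levybound}
 \sum_{y\ne0}(1-\chi(y))\|\nu_k(\{y\})c\|_p\le\re\ip{\nu_k(\chi)c}z\le\|\nu_k(\chi)\|.
\end{equation}
Put $\beta_k=\|\nu_k(\chi)\|+\sum_{j=1}^d\|\nu_k(y_j\chi)\|$. This number is positive, since otherwise (\ref{levybound}) would force $\nu_k=0$. Let $T_k=\nu_k/\beta_k$. Using (\ref{levybound}) with $c=e_1,\dots,e_n$ gives
\begin{equation}\label{levybound2}
 \sum_{y\ne0}\min\{1,|y|^2\}\,\|T_k(\{y\})\|\le C.
\end{equation}
Split a test function $\varphi$ into $\chi(y)(\varphi(0)+y\cdot\nabla\varphi(0))$ and a remainder. Taylor's formula and (\ref{levybound2}) give
\begin{equation}\label{C2bound}
 \|T_k(\varphi)\|\le C\max_{|\alpha|\le2}\sup_{|y|\le1}|\partial^\alpha\varphi(y)|+\sum_{|y|>1}|\varphi(y)|\,\|T_k(\{y\})\|\le C\|\varphi\|_{C_b^2}.
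\end{equation}
Hence a subsequence of $(T_k)$ converges to a distribution $T$ of order at most $2$, which satisfies (\ref{PMP}). It is nonzero, because $\|T(\chi)\|+\sum_j\|T(y_j\chi)\|=1$.

By (\ref{levybound2}), away from the origin $T$ is a measure $-M$ with $\int\min\{1,|y|^2\}\,d|M|<+\infty$. The distribution
$$
 \varphi\mapsto T(\varphi)+\int\bigl(\varphi(y)-\varphi(0)-\tau(y)\cdot\nabla\varphi(0)\bigr)M(dy)
$$
has order at most $2$ and is supported at $0$. So it is a combination of derivatives of $\delta_0$ of order at most $2$. Thus $T$ has the form (\ref{T}), with partial derivatives when $d>1$. In particular, by Taylor's formula and Fubini's theorem,
\begin{equation}\label{L1bound}
 \|T*\varphi\|_{L^1}\le C\sum_{|\alpha|\le2}\|\partial^\alpha\varphi\|_{L^1},\qquad\int T*\varphi=H_0\int\varphi.
\end{equation}

\emph{Step 2: the equation (\ref{fundamental}).} Let $\varphi\in C_c^\infty$. Once $\supp\varphi\subseteq[-k,k]^d$, we have
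\begin{equation}\label{riemann}
 k^{-d}\sum_{t\in k^{-1}\bZ^d}\Phi(-t)(T_k*\varphi)(t)
 =\frac{k^{-d}}{\beta_k}\sum_{x\in k^{-1}\bZ^d}(\Phi*\nu_k)(x)\varphi(-x)=\frac{k^{-d}}{\beta_k}A\varphi(0).
\end{equation}
The functions $T_k*\varphi$ converge pointwise to $T*\varphi$ and have uniformly bounded gradients, so they converge locally uniformly. By (\ref{levybound2}) and the first inequality in (\ref{C2bound}), the sums $k^{-d}\sum_t\|(T_k*\varphi)(t)\|$ are bounded in $k$. Since $\Phi\in C_0$, the left-hand side of (\ref{riemann}) tends to $(\Phi*(T*\varphi))(0)$.

Consequently $k^{-d}/\beta_k$ tends to some $\kappa\in[0,+\infty)$ along the subsequence. Translating $\varphi$, we get $\Phi*(T*\varphi)=\kappa A\varphi$. If $\kappa=0$, Lemma \ref{lem:dense}, applied to the columns of $(T*\varphi)(t)\,dt$, gives $T*\varphi=0$ for all $\varphi$. This contradicts $T\ne0$. So $\kappa>0$, and (\ref{fundamental}) holds after $T$ is divided by $\kappa$.

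\emph{Step 3: the dimension.} Suppose that $d\ge2$. Take $\varphi$ supported in the unit ball with $\varphi(0)=1$, and put $u_r=T*\varphi(\cdot/r)$ for $0<r\le1$. By (\ref{L1bound}), $\|u_r\|_{L^1}\le Cr^{d-2}\le C$ and $\int u_r\to0$ as $r\to0$. For fixed $\delta>0$ and $r<\delta/2$,
$$
 \int_{|t|>\delta}\|u_r(t)\|\,dt\le|M|(\{|y|>\delta/2\})\,r^d\|\varphi\|_{L^1}\longrightarrow0.
$$
Therefore
$$
 \|A\|=\Bigl\|\int\Phi(-t)u_r(t)\,dt\Bigr\|\le C\sup_{|t|\le\delta}\|\Phi(t)-\Phi(0)\|+o(1),
$$
where $C$ does not depend on $\delta$. Letting $r\to0$ and then $\delta\to0$ gives $A=0$, a contradiction. Hence $d=1$, and $T$ is $p$-accretive by Lemma \ref{lem:accretive}(i).

\textbf{Sufficiency.} Replacing $\Phi$ by $A^{-1}\Phi$ affects neither (A1) nor (A4), so we assume $A=I$.

We first show that $\cT(C_c^\infty)$ is dense in $C_0(\bR;\cB_q)$. Let a measure $\sigma$ annihilate it. For $w(s)=\varphi(x-s)z$ we have $\ip c{\cT w(t)}=\ip{(T*\varphi)(x-t)c}z$. Hence $(T*\varphi)*\sigma=0$. By Fubini's theorem, $\varphi*\sigma=\Phi*(T*\varphi)*\sigma=0$ for all $\varphi\in C_c^\infty$, and so $\sigma=0$.

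Next we show that every nonzero $h\in C_b^2(\bR;\cB_q)$ vanishing at infinity satisfies
\begin{equation}\label{support}
 \|h\|_\infty=\sup\{\|h(t)\|_q:\cT h(t)\ne0\}.
\end{equation}
Choose $w\in C_c^\infty$ with $\|\cT w-h\|_\infty\le\|h\|_\infty/2$. For small $s>0$, let $t$ and $c$ be given by Lemma \ref{lem:accretive}(ii) for $h-sw$. Then $\re\ip c{h(t)}\ge\|h\|_\infty-2s\|w\|_\infty$, and
$$
 \re\ip c{\cT h(t)}\ge s\re\ip c{\cT w(t)}\ge s\bigl(\tfrac12\|h\|_\infty-2s\|w\|_\infty\bigr)>0.
$$
So $\cT h(t)\ne0$, and letting $s\to0$ proves (\ref{support}).

Finally, let $g(t)=\sum_{x\in F}\Phi(x-t)^Ta_x$. Let $\varphi_\varepsilon$ be an even mollifier supported in $[-\varepsilon,\varepsilon]$, and put $g_\varepsilon=g*\varphi_\varepsilon$. By (\ref{T}) and Fubini's theorem, $(\Phi*\varphi_\varepsilon)*T=\Phi*(T*\varphi_\varepsilon)=\varphi_\varepsilon I$. This gives
\begin{equation}\label{mollified}
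 \cT g_\varepsilon(t)=\sum_{x\in F}\varphi_\varepsilon(x-t)a_x.
\end{equation}
Applying (\ref{support}) to $g_\varepsilon$ and letting $\varepsilon\to0$ yields (\ref{MP}). If $g$ vanishes on $F$, then $g=0$ by (\ref{MP}), and (\ref{mollified}) with small $\varepsilon$ shows that all $a_x$ vanish. Thus the square matrix $\K[F]^T$ is injective, which is (A1). Now (A4) follows from (\ref{MP}).
\end{proof}

For integrable $\Phi$ the criterion can be read off from $\widehat\Phi(\xi)=\int\Phi(x)e^{-i\xi x}\,dx$.

\begin{Cor}\label{cor:fourier}
\begin{enumerate}
\item[(i)] An integrable $\Phi\in C_0(\bR;\bC^{n\times n})$ gives an admissible kernel if and only if $\widehat\Phi\,\Psi=A$ for an invertible matrix $A$ and a $p$-accretive symbol $\Psi$.
\item[(ii)] If $\Psi$ is a $p$-accretive symbol with $\Psi^{-1}\in L^1$ and $A$ is invertible, then the inverse Fourier transform of $A\Psi^{-1}$ gives an admissible kernel.
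\item[(iii)] If $\Phi$ in (i) is even, the condition on $\Psi$ is that
$$
 \Psi(\xi)=H_0+\xi^2H_2+\int(1-\cos\xi y)\,M(dy),
$$
where $M$ is even, (L1) holds, and
\begin{equation}\label{even}
 \int\bigl(\|M(dy)c\|_p-\re\ip{M(dy)c}z\bigr)\le\re\ip{H_0c}z
\end{equation}
for all regular $z$ and $c=c(z)$. If the kernel is admissible, then $\lim_{y\to0}(\Phi(0)-\Phi(y))^\circ$ exists, is invertible, and may be taken as $A$.
\end{enumerate}
\end{Cor}
\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{thm:ti}, since $\widehat{T*\varphi}=\Psi\widehat\varphi$.

In (iii), $\Psi$ and hence $T$ are even, so $M$ is even and $H_1=0$. Averaging the integrand of (L2) at $y$ and $-y$ removes $v$ from the left-hand side. Since $N_z\ge0$, (L2) is equivalent to its case $v=0$, which is (\ref{even}). Finally, with $\Delta=\Phi(0)-\Phi(y)$ we have $S(0,y)=(2I-\Delta\Phi(0)^{-1})\Delta$. Hence $\Delta^\circ$ and $S(0,y)^\circ$ have the same limit.
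\end{proof}

\section{Examples}

\subsection{Separable kernels}

A scalar kernel multiplied by an invertible matrix is admissible exactly when the scalar kernel is, because the operators $\Lambda_y^F(t)$ are then multiples of $I$; see \cite{CZZ,LSZ}. The real even case has a simple answer.

\begin{Prop}
A real, even and integrable $\Phi\in C_0(\bR)$ gives an admissible kernel if and only if
$$
 \pm\frac1{\widehat\Phi(\xi)}=b+a\xi^2+\int(1-\cos\xi y)\,M_+(dy)+\int(1+\cos\xi y)\,M_-(dy)
$$
for one choice of sign, where $a,b\ge0$ and $M_\pm$ are even positive measures on $\bR\setminus\{0\}$ such that $M_-$ and $\min\{1,y^2\}M_+$ are finite.
\end{Prop}
\begin{proof}
In Corollary \ref{cor:fourier}(iii) we have $A=\pm1$, and $H_0$ and $M$ are real. If $M=M_+-M_-$ is the Jordan decomposition, then (\ref{even}) reads $b:=H_0-2M_-(\bR\setminus\{0\})\ge0$, which gives the formula. Conversely, $M=M_+-M_-$ and $H_0=b+2M_-(\bR\setminus\{0\})$ satisfy (\ref{even}).
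\end{proof}

The functions $1+|\xi|^{2s}$ and $(1+\xi^2)^s$ have this form, with $M_-=0$, when $0<s\le1$ \cite{BF}. On the other hand, every symbol is $O(1+\xi^2)$. Hence, for $s>1/2$, the kernels with Fourier transforms $(1+|\xi|^{2s})^{-1}$ and $(1+\xi^2)^{-s}$ are admissible exactly when $s\le1$. The second family consists of the Mat\'ern kernels. The kernel $\max\{1-|x-t|,0\}$ is admissible on $(0,1)$ by \cite{CZZ}, but not on $\bR$, since its Fourier transform has zeros.

\subsection{Non-separable kernels}

The first example shows that grouping the coefficients can destroy the representer theorem even when the kernel does not couple the tasks.

\begin{Prop}\label{prop:tasks}
Let $\Phi=\diag(\Phi_1,\dots,\Phi_n)$, where $\widehat\Phi_k(\xi)=(b_k+|\xi|^{\alpha_k})^{-1}$ with $b_k>0$ and $1<\alpha_k\le2$. For $p=1$ the kernel is admissible. For $p>1$ it is admissible if and only if $\alpha_1=\dots=\alpha_n$.
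\end{Prop}
\begin{proof}
Let $\Psi=\diag(b_k+|\xi|^{\alpha_k})$. Then $H_0=\diag(b_k)$ and $H_1=0$, while $H_2$ and the even measure $M$ are diagonal and nonnegative. If the $\alpha_k$ are equal, $H_2$ and $M$ are multiples of $I$. In that case, and also when $p=1$, (L1) holds and the left-hand side of (\ref{even}) vanishes. The right-hand side is $\sum_kb_kc_kz_k\ge0$. So Corollary \ref{cor:fourier}(ii) applies.

Conversely, a change of variables gives
$$
 \Phi_k(0)-\Phi_k(y)=\frac1\pi\int_0^\infty\frac{1-\cos\xi y}{b_k+\xi^{\alpha_k}}\,d\xi\sim\gamma_k|y|^{\alpha_k-1}\quad\text{as }y\to0,
$$
with $\gamma_k>0$. The diagonal entries of $S(0,y)$ are asymptotic to twice these quantities. For $p>1$, the limit (\ref{gauge}) can therefore be invertible only if the $\alpha_k$ are equal.
\end{proof}

We close with the matrix analogue of the exponential kernel.

\begin{Prop}\label{prop:exp}
Let all eigenvalues of $Q\in\bC^{n\times n}$ have positive real part. The kernel $e^{-|x-t|Q}$ is admissible if and only if $\re\ip{Q^2c(z)}z\ge0$ for all regular $z$.
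\end{Prop}
\begin{proof}
We have $\widehat\Phi(\xi)=2Q(\xi^2I+Q^2)^{-1}$, and $(\Phi(0)-\Phi(y))^\circ\to Q^\circ=2QD$ for some $D\in\cD$. The symbol to be tested in Corollary \ref{cor:fourier}(iii) is therefore $(\xi^2I+Q^2)D$. It satisfies (L1) and has $M=0$. Since $Dc(z)$ is a positive multiple of $c(z)$, (\ref{even}) is the stated condition.
\end{proof}

For the group lasso, $p=2$, the condition says that the Hermitian part of $Q^2$ is positive semidefinite. For $p=1$ it says that $\re(Q^2)_{kk}\ge\sum_{j\ne k}|(Q^2)_{jk}|$ for all $k$. For $p=+\infty$ it is the same inequality with rows in place of columns.

\begin{Cor}
Let $J\subseteq[1,+\infty]$ be a closed interval of positive length, or a single point of $(1,+\infty)$. There is a two-task kernel on $\bR$ for which the linear representer theorem with the $\ell_{p,1}$-norm holds if and only if $p\in J$.
\end{Cor}
\begin{proof}
Let $Q$ be the principal square root of
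$$
 \begin{pmatrix}\alpha&0\\-1&\beta\end{pmatrix},\qquad\alpha,\beta>0.
$$
For $1<p<+\infty$, the condition of Proposition \ref{prop:exp} is
$$
 \alpha|c_1|^p+\beta|c_2|^p\ge|c_1||c_2|^{p-1}\quad\text{for all }c\in\bC^2.
$$
Put $\theta=1/p$. By the weighted arithmetic-geometric mean inequality and its case of equality, this is equivalent to
\begin{equation}\label{entropy}
 \theta\log\theta+(1-\theta)\log(1-\theta)\le\theta\log\alpha+(1-\theta)\log\beta.
\end{equation}
For $p=1$ and $p=+\infty$ the condition is $\alpha\ge1$ and $\beta\ge1$, respectively, which is again (\ref{entropy}). The left-hand side is strictly convex in $\theta$, and the right-hand side is an arbitrary affine function. Choosing a chord or a tangent makes the solution set equal to $\{1/p:p\in J\}$. The kernel is then admissible for some $p$, so it satisfies (A1), which does not depend on $p$. Theorem \ref{thm:rep} completes the proof.
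\end{proof}

For $J=\{p_0\}$ one takes $\alpha=1/p_0$ and $\beta=1-1/p_0$. If $p_0\ne2$, then $Q=W^{-1}\diag(\sqrt\alpha,\sqrt\beta)W$ with a real invertible matrix $W$. Multiplying from the left by $W^TW$ gives the symmetric positive definite kernel
$$
 W^T\diag\bigl(e^{-\sqrt\alpha\,|x-t|},\,e^{-\sqrt\beta\,|x-t|}\bigr)W,
$$
whose RKBS satisfies the linear representer theorem for $p=p_0$ and for no other exponent.

{\small
\begin{thebibliography}{99}

\bibitem{BF} C. Berg and G. Forst, \emph{Potential Theory on Locally Compact Abelian Groups}, Springer, Berlin, 1975.

\bibitem{CZZ} L. Chen, H. Zhang and J. Zhang, Vector-valued reproducing kernel Banach spaces with group lasso norms, arXiv:1903.00819.

\bibitem{DU} J. Diestel and J. J. Uhl, \emph{Vector Measures}, American Mathematical Society, Providence, 1977.

\bibitem{Faraut} J. Faraut, Semi-groupes de mesures complexes et calcul symbolique sur les g\'en\'erateurs infinit\'esimaux de semi-groupes d'op\'erateurs, \emph{Ann. Inst. Fourier} 20 (1970), 235--301.

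\bibitem{Hirsch} F. Hirsch, Familles r\'esolvantes, g\'en\'erateurs, cog\'en\'erateurs, potentiels, \emph{Ann. Inst. Fourier} 22 (1972), 89--210.

\bibitem{Hunt} G. A. Hunt, Markoff processes and potentials II, \emph{Illinois J. Math.} 1 (1957), 316--369.

\bibitem{KW} G. Kimeldorf and G. Wahba, Some results on Tchebycheffian spline functions, \emph{J. Math. Anal. Appl.} 33 (1971), 82--95.

\bibitem{KM} G. Kresin and V. Maz'ya, \emph{Maximum Principles and Sharp Constants for Solutions of Elliptic and Parabolic Systems}, American Mathematical Society, Providence, 2012.

\bibitem{LSZ} R. Lin, G. Song and H. Zhang, Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm, \emph{J. Complexity} 63 (2021), 101514.

\bibitem{MP} C. A. Micchelli and M. Pontil, On learning vector-valued functions, \emph{Neural Comput.} 17 (2005), 177--204.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, New York, 1983.

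\bibitem{Roth} J.-P. Roth, Op\'erateurs dissipatifs et semi-groupes dans les espaces de fonctions continues, \emph{Ann. Inst. Fourier} 26 (1976), 1--97.

\bibitem{SPLN} J. Shenouda, R. Parhi, K. Lee and R. D. Nowak, Variation spaces for multi-output neural networks: insights on multi-task learning and network compression, \emph{J. Mach. Learn. Res.} 25 (2024); arXiv:2305.16534.

\bibitem{SZH} G. Song, H. Zhang and F. J. Hickernell, Reproducing kernel Banach spaces with the $\ell^1$ norm, \emph{Appl. Comput. Harmon. Anal.} 34 (2013), 96--116.

\bibitem{WSZ} T. Wang, G. Song and H. Zhang, Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms, arXiv:2611.08032.

\bibitem{YL} M. Yuan and Y. Lin, Model selection and estimation in regression with grouped variables, \emph{J. R. Stat. Soc. Ser. B} 68 (2006), 49--67.

\bibitem{ZXZ} H. Zhang, Y. Xu and J. Zhang, Reproducing kernel Banach spaces for machine learning, \emph{J. Mach. Learn. Res.} 10 (2009), 2741--2775.

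\end{thebibliography}
}
\end{document}
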